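# Dueling Teams with a Fixed Family of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the *dueling teams problem* of Cohen, Schmidt-Kraepelin and Mansour (2021), in which a learner compares disjoint teams of $k$ out of $n$ players and seeks a team that beats every team disjoint from it. For deterministic feedback and additive orders, they showed that $\mathcal O(nk\log k+k^5)$ duels suffice. We give a short, self-contained proof of this theorem, with the improved bound $\mathcal O(nk\log k+k^4)$. Our algorithm guesses a ranking, runs a fixed family of tests on it, and exchanges two players whenever a test fails. We also give a short proof of their bound for the stochastic setting, and show that without additivity $2^{\Omega(k)}$ duels are necessary.

## 1 Introduction

In the dueling bandits model (Yue et al., 2012), a learner gathers information by comparing two actions at a time. Cohen et al. (2021) extended the model to comparisons of *teams*, which are sets of $k$ out of $n$ players. As in a sports match, the two teams in a duel must be **disjoint**. The learner looks for a *Condorcet winning team*, one that is better than every team it can face.

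Disjointness prevents the learner from comparing two players directly. If one player is strong enough to decide every duel and $n=2k$, for example, nothing can be learned about the order of the others. The learner may therefore have to show that a team beats exponentially many opponents without knowing which of them is strongest.

Our main target is the theorem of Cohen et al. that overcomes this difficulty: for deterministic feedback and additive orders, $\mathcal O(nk\log k+k^5)$ duels suffice. Their proof first reduces the instance to $\mathcal O(k)$ players, using the subroutines *Uncover* and *ReducePlayers*. We keep this step and reprove it in a few lines. Most of their work comes afterwards. They maintain an ordered partition of the players, refine it by transporting witnesses between pairs (*NewCut*), bound differences of values (*Compare*), and choose between two algorithms according to the shape of the partition.

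We replace all of this by one loop over an arbitrarily ordered list of the players. We write down $\mathcal O(k^3)$ inequalities between list positions, fixed in advance. Each can be tested by two duels, and a failed test exposes two players who are listed in the wrong order. Once all tests pass, the first $k$ players form a Condorcet winning team, because their victory over any opponent is a sum of tested inequalities.

We add two secondary results. The first is a short proof of the other bound in the abstract of Cohen et al., namely $\mathcal O(\Delta^{-2}(n+k\log k)\max(\log\log n,\log k))$ duels for stochastic feedback with gap $\Delta$. It also covers the range $2k<n<3k$, where a lemma in the original argument can fail. The second is an exponential lower bound for non-additive orders, which answers a question they left open.

Section 2 defines the problem, and Section 3 treats the stochastic setting, with proofs in the appendix. Section 4 contains the entire proof of the main theorem and is independent of Section 3. Section 5 discusses non-additive orders.

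### 1.1 Related Work

**Dueling teams:** The closest work is Cohen et al. (2021), and we know of no other proof of their bounds. Besides the two subroutines above, we borrow from them the idea of adding two duels so that auxiliary players cancel, and the simulation of duels between single players.

**Dueling bandits:** Top-$k$ identification from noisy pairwise comparisons is studied by Mohajer et al. (2017) and Ren et al. (2020). For $n\ge 3k$ we obtain the bound of the former by repeating each match of the classical selection tournament (Knuth, 1998).

**Comparison models:** Alternating between certifying a guess and correcting it is a familiar pattern. Cohen-Addad et al. (2025) use it for linear optimization when any two feasible sets may be compared, which is not the case here. Our way of filling up teams rests on the observation behind round-robin fair division (see Caragiannis et al., 2019): when sorted items are dealt alternately to two sides, one item makes up for the imbalance.

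## 2 The Dueling Teams Problem

There are $n\ge 2k$ players, and a *team* is a set of $k\ge1$ of them. An unknown strict total order $\succ$ ranks all teams. A *duel* is an ordered pair $(A,B)$ of disjoint teams. Team $A$ wins it with probability $P_{A,B}=1-P_{B,A}$, independently of the past. These probabilities are defined for all pairs of teams, and $A\succ B$ implies $P_{A,B}>1/2$. Feedback is *deterministic* if the better team always wins. A team $A$ is *Condorcet winning* if $A\succ B$ for every team $B$ disjoint from $A$. The model makes two assumptions.

**Strong stochastic transitivity (SST):** If $A\succ B\succ C$, then $P_{A,C}\ge\max\{P_{A,B},P_{B,C}\}$.

**Consistency:** The players have a total order, also written $\succ$, such that replacing a member of a team by a better non-member improves the team. We write $A^*_m$ for the best $m$ players.

The order is *additive* if the players have real values $v(x)$ such that $A\succ B$ iff $v(A)>v(B)$, where $v(A)=\sum_{x\in A}v(x)$. Logarithms are binary, and inside $\mathcal O(\cdot)$ we read $\log k$ as $\log 2k$.

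## 3 Stochastic Setting

In this section $n>2k$, as the definition of the gap requires. For a uniformly random duel $(A,B)$ and distinct players $a,b$, let

$$p(a,b)=\mathbb E[P_{A,B}\mid a\in A,\ b\in B],\qquad q(a,b)=\mathbb E[P_{A,B}\mid a\in A,\ b\notin A\cup B].$$

Define

$$\alpha_{ab}=p(a,b)-p(b,a),\qquad \beta_{ab}=q(a,b)-q(b,a),\qquad g_{ab}=(\alpha_{ab}+\beta_{ab})/4.$$

**Gap parameter:** The number $g_{ab}$ is the quantity $\mathbb E[X_{a,b}]$ of Cohen et al. Their gap $\Delta$ is its value for the $k$th and $(k+1)$st best players.

**Lemma 1.** *If $a\succ b$, then $g_{ab}\ge0$. If $a\succ b\succ c$, then*

1. *$g_{ac}\ge\max\{g_{ab},g_{bc}\}$ when $n\ge3k$;*
2. *$g_{ac}\ge|g_{ab}-g_{bc}|$ for every $n>2k$.*

Cohen et al. derive part 1 from a charging scheme, whereas we obtain it from a single identity. The July 2021 version of their paper states it without the condition $n\ge3k$. The appendix gives a counterexample with $n=7$ and $k=3$, and uses part 2 for $n<3k$.

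**Theorem 2.** *Given $\Delta>0$ and $\delta\in(0,1)$, a learner can identify $A_k^*$ with probability at least $1-\delta$ using*

$$\mathcal O\!\left(\frac{n+k\log k}{\Delta^2}\,\log\frac{2k\log n}{\delta}\right)$$

*duels.*

The choice $\delta=1/\log n$ gives the bound quoted in the introduction. We do not treat the instance-dependent variant that Cohen et al. derive from Ren et al. (2020).

## 4 Deterministic Setting

We now prove the main theorem.

**Theorem 3.** *If feedback is deterministic and the order is additive, a deterministic algorithm finds a Condorcet winning team using $\mathcal O(nk\log k+k^4)$ duels.*

We first describe the two subroutines taken from Cohen et al., then the tests, and finally the algorithm.

### The Uncover Subroutine

**Lemma 4.** *Given disjoint teams $A=\{a_1,\dots,a_k\}\succ B=\{b_1,\dots,b_k\}$, we can find an index $j$ with $a_j\succ b_j$ using at most $\lceil\log k\rceil$ duels.*

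*Proof.* Obtain $(A_j,B_j)$ from $(A,B)$ by exchanging $a_i$ with $b_i$ for all $i\le j$. Then $A_0\succ B_0$ and $B_k\succ A_k$. Binary search finds $j$ with $A_{j-1}\succ B_{j-1}$ and $B_j\succ A_j$. If $b_j\succ a_j$, consistency would give $A_j\succ A_{j-1}\succ B_{j-1}\succ B_j$, a contradiction. ∎

### Reducing the Number of Players

**Lemma 5.** *Using $\mathcal O(nk\log k)$ duels, we can find a set of players $R\supseteq A^*_{2k}$ with $|R|\le4k-2$.*

*Proof.* We record the relations returned by *Uncover*, and delete a player once $2k$ players are recorded as better. No member of $A^*_{2k}$ is ever deleted.

Any $2k+1$ remaining players include a pair with no recorded relation, since otherwise the worst of them would have been deleted. So while at least $4k-1$ players remain, we can greedily pick $k$ disjoint such pairs. We put the members of each pair on opposite teams, perform the duel, and call *Uncover* with this pairing. This records a new relation against a remaining player, which can happen at most $2kn$ times. ∎

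The strongest opponent of any team consists of the best $k$ players outside it, and these lie in $A^*_{2k}$. It therefore suffices to find a team in $R$ that beats all its opponents in $R$.

### The Tests

List the players of $R$ in any order. From now on we name them by their current positions $1,\dots,N$, where $2k\le N\le4k-2$, and write $v_i$ for the value of the player in position $i$. An *inversion* is a pair $i<j$ with $v_i<v_j$.

Call a duel $(A,B)$ *aligned* if its teams are paired as $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$ with $a_j<b_j$ for all $j$. It is an *upset* if $B$ wins. Applied to an upset, *Uncover* returns an inversion.

Aligned duels let us compare sets of fewer than $k$ players.

**Lemma 6.** *Let $i,w$ be positions with $w-i\ge2k-1$. Let $C,D$ be sets of $s$ positions each, where $0\le s\le k-1$, lying strictly between $i$ and $w$, with all of $C$ before all of $D$. There are two aligned duels such that, if neither is an upset, then*

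$$v_i+v(C)>v_w+v(D).$$

*Proof.* Put $h=k-1-s$. At least $2k-2$ positions lie strictly between $i$ and $w$, so we can choose $x_1<\dots<x_{2h}$ among them outside $C\cup D$. Let $S=\{x_1,x_3,\dots,x_{2h-1}\}$ and $S'=\{x_2,x_4,\dots,x_{2h}\}$. The duels are

$$(\{i\}\cup C\cup S,\ \{w\}\cup D\cup S')\quad\text{and}\quad(\{i\}\cup C\cup S',\ \{w\}\cup D\cup S).$$

In both, pair $C$ with $D$. The remaining pairs are $(i,w),(x_1,x_2),(x_3,x_4),\dots$ in the first duel and $(i,x_1),(x_2,x_3),\dots,(x_{2h},w)$ in the second. (If $h=0$, the two duels coincide.) Thus both are aligned. If neither is an upset, add the two resulting inequalities and cancel $v(S)+v(S')$. ∎

The *tests* are the following inequalities, for all $1\le i\le k$ and $2k-1+i\le w\le N$:

$$v_i+v_z>v_w+v_{2k-i}\qquad(k<z\le2k-i),\tag{1}$$

$$v_i+v_{i+1}+\dots+v_k>v_w+(v_{k+1}+\dots+v_{2k-i}).\tag{2}$$

Lemma 6 applies to each of them. For (1), take $C=\{z\}$ and $D=\{2k-i\}$, or $C=D=\emptyset$ if $z=2k-i$. For (2), take $C=\{i+1,\dots,k\}$ and $D=\{k+1,\dots,2k-i\}$, both empty if $i=k$.

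**Lemma 7.** *If all tests hold, then $\{1,\dots,k\}$ is a Condorcet winning team.*

*Proof.* Let $B\subseteq\{k+1,\dots,N\}$ be a team, and let $M=\{k+1,\dots,2k-1\}$. Since $|B|=|M|+1$, for some $1\le t\le k$ we can write

$$B\setminus M=\{w_1<\dots<w_t\},\qquad M\setminus B=\{z_1>\dots>z_{t-1}\}.$$

Then $w_i\ge2k-1+i$ and $k<z_i\le2k-i$. Add the tests (1) for $(i,w_i,z_i)$, $i=1,\dots,t-1$, and the test (2) for $(t,w_t)$. The result is

$$v_1+\dots+v_k+v(M\setminus B)>v(B\setminus M)+v(M),$$

which says that $v_1+\dots+v_k>v(B)$. ∎

For example, if $k=4$ and $B=\{6,7,8,10\}$, the proof adds $v_1+v_5>v_8+v_7$ to $v_2+v_3+v_4>v_{10}+v_5+v_6$.

### Algorithm TestAndExchange

> 1. Compute $R$ by Lemma 5 and list it in any order. All tests start unmarked.
> 2. While some test is unmarked, perform its two duels from Lemma 6.
>    - If neither is an upset, mark the test.
>    - Otherwise, find an inversion with *Uncover* and exchange its two players in the list. Unmark the tests whose inequality mentions either position.
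> 3. Return the first $k$ players of the list.

*Proof of Theorem 3.* A marked inequality is always true of the current list, so the output is correct by Lemma 7.

Every exchange lowers the number of inversions. Indeed, the exchanged pair is repaired, and no third player forms more inversions with the two than before. Hence there are at most $\binom N2=\mathcal O(k^2)$ exchanges, each costing $\mathcal O(\log k)$ duels.

There are $\mathcal O(k^3)$ tests of type (1) and $\mathcal O(k^2)$ of type (2). A given position is mentioned by only $\mathcal O(k^2)$ tests of type (1), as it must equal one of $i,z,w,2k-i$. So each exchange erases $\mathcal O(k^2)$ marks, and $\mathcal O(k^4)$ marks are placed in total, at two duels each. Adding the cost of Lemma 5 completes the proof. ∎

## 5 Extensions and Discussion

**Beyond additive orders.** Additivity was used only to add inequalities in Lemmas 6 and 7. For a general consistent order, we can instead test $\{1,\dots,k\}$ against each of its at most $2^{3k}$ opponents in $R$. These duels are aligned, so the same loop uses $\mathcal O(nk\log k+k^22^{3k})$ duels. This implies the bound $\mathcal O(nk\log k+k^2\log(k)2^{5k})$ of Cohen et al. for general orders.

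**Lower bound.** The exponential term cannot be avoided.

**Theorem 8.** *Let $k$ be even, $n=5k/2-1$, and feedback deterministic. There is a distribution over consistent orders on which any randomized algorithm performing at most $Q$ duels outputs a Condorcet winning team with probability at most $(2Q+1)(3/4)^{k/2-1}$.*

*Proof.* Split the players into a set $U$ of size $k/2$ and a set $T$ of size $2k-1$. Draw $Z\subseteq T$ of size $k/2-1$ uniformly. Rank $U$ first, in a fixed order, then $T\setminus Z$, then $Z$. Call a team *clean* if it avoids $Z$. Rank all clean teams above all others, and order each of the two classes lexicographically. This order is consistent. There are $2k$ players outside $Z$, so every team has a clean opponent, and only clean teams can be Condorcet winning.

Every duel involves a member of $U$. If neither team is clean, the winner is the team containing the best participating member of $U$. Fix the random bits of the algorithm and answer all its duels by this rule, which does not depend on $Z$. The algorithm names at most $2Q+1$ teams, including its output. Each has at least $k/2$ members in $T$, so it is clean with probability at most $(3/4)^{k/2-1}$. If none is clean, all answers were truthful and the output is wrong. ∎

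Cohen et al. ask how many duels are needed to *check* whether a given team is Condorcet winning. The answers in the proof are also those of a plain lexicographic order with $U$ on top. A fixed team $A\supseteq U$ is Condorcet winning in that order, while in the random order it is not, unless it is clean. So checking also takes $2^{\Omega(k)}$ duels.

## References

- I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang (2019). The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3).
- L. Cohen, U. Schmidt-Kraepelin and Y. Mansour (2021). Dueling bandits with team comparisons. *NeurIPS*. arXiv:2107.02738.
- V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider and D. P. Woodruff (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
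- D. E. Knuth (1998). *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. Addison-Wesley.
- S. Mohajer, C. Suh and A. Elmahdy (2017). Active learning for top-$K$ rank aggregation from noisy comparisons. *ICML*.
- W. Ren, J. Liu and N. B. Shroff (2020). The sample complexity of best-$k$ items selection from pairwise comparisons. *ICML*. arXiv:2007.03133.
- Y. Yue, J. Broder, R. Kleinberg and T. Joachims (2012). The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences* 78(5).

## Appendix A: Algorithms and Proofs of Section 3

**Proof of Lemma 1.** By SST, $A\succ A'$ implies $P_{A,B}\ge P_{A',B}$ for every team $B$. (If $B$ lies between them, the first number is at least $1/2$ and the second at most $1/2$.) For a duel $d=(A,B)$, write $P(d)=P_{A,B}$, and let $\pi d$ be the duel with players $x$ and $y$ exchanged. If $x\succ y$ and $y\in A$, consistency now gives $P(\pi d)\ge P(d)$.

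Let $\mu(x)=\mathbb E[P_{A,B}\mid x\in A]$. Averaging the last inequality shows that, for $x\succ y$ and any third player $z$,

$$\alpha_{xy}\ge0,\quad \beta_{xy}\ge0,\quad \mu(x)\ge\mu(y),\quad p(x,z)\ge p(y,z),\quad q(x,z)\ge q(y,z).\tag{3}$$

In particular $g_{xy}\ge0$. Since $\alpha_{xy}=2p(x,y)-1=1-2p(y,x)$, we also get $\alpha_{ac}\ge\max\{\alpha_{ab},\alpha_{bc}\}$.

*Part 1.* In each of $\mu(x)$ and $\mu(y)$, condition on the location of the other player. The terms in which the two are teammates cancel, leaving $(n-1)(\mu(x)-\mu(y))=k\alpha_{xy}+(n-2k)\beta_{xy}$. Hence

$$4(n-2k)\,g_{xy}=(n-1)\bigl(\mu(x)-\mu(y)\bigr)+(n-3k)\,\alpha_{xy}.$$

For $n\ge3k$, both terms on the right are at least as large for $(a,c)$ as for $(a,b)$ or $(b,c)$.

*Part 2.* The inequality holds for $\alpha$, so it suffices to prove it for $\beta$. Let $x\succ y$, draw a uniform duel $d$ in which $x$ does not play, and put $F=P(\pi d)-P(d)$ and $\rho=k/(n-1)$. We have $F\ge0$ if $y\in A$, $F\le0$ if $y\in B$, and $F=0$ otherwise. So the positive part of $F$ has mean $\rho\beta_{xy}$, and by symmetry of the two sides so does its negative part. For a third player $z$ we have $\mathbb E[F\,\mathbf 1_{z\in A}]=\rho\,(q(z,y)-q(z,x))$. Therefore $|q(z,y)-q(z,x)|\le\beta_{xy}$. Together with (3), this gives

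$$\beta_{ab}-\beta_{ac}=[q(a,b)-q(a,c)]+[q(c,a)-q(b,a)]\le\beta_{bc},$$

$$\beta_{bc}-\beta_{ac}=[q(c,a)-q(c,b)]+[q(b,c)-q(a,c)]\le\beta_{ab}.\qquad∎$$

**Proof of Theorem 2.** We use the inequality of Hoeffding (1963): the average of $m$ independent variables in $[0,L]$ deviates from its mean by at least $\varepsilon$ in a given direction with probability at most $e^{-2m\varepsilon^2/L^2}$.

*Case $n\ge3k$.* The number $1/2+g_{ab}$ is the average of $p(a,b)$, $1-p(b,a)$, $q(a,b)$ and $1-q(b,a)$. Thus one random team duel simulates a comparison that $a$ wins against $b$ with probability $1/2+g_{ab}$. A *match* is decided by the majority of $m$ such comparisons. By Lemma 1, a member of $A_k^*$ loses a match to a non-member with probability at most $e^{-2m\Delta^2}$.

Play a knockout tournament on a binary tree of depth $h=\lceil\log n\rceil$. Then repeat the following $k$ times: output the winner, empty its leaf, and replay the matches on its path, where an empty side forfeits. There are at most $n+kh=\mathcal O(n+k\log k)$ matches, and at most $2kh$ of them involve a member of $A_k^*$.

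Take $m=\lceil\Delta^{-2}\ln(2kh/\delta)\rceil$. With probability at least $1-\delta$, no member of $A_k^*$ ever loses to a non-member. In that event, every subtree containing a remaining member of $A_k^*$ is won by such a member, so the output is $A_k^*$.

*Case $2k<n<3k$.* For each player $y$, perform $m$ uniform duels with $y\in B$ and $m$ uniform duels without $y$. For every $x\ne y$, the variable

$$\tfrac{n-1}{k}\,\mathbf 1[x\in A\text{ and }A\text{ wins}]\in[0,3]$$

has mean $p(x,y)$ in the first batch and $q(x,y)$ in the second. With $m=\mathcal O(\Delta^{-2}\log(n/\delta))$, these $2nm$ duels estimate every $g_{xy}$ with error less than $\Delta/6$, with probability at least $1-\delta$. As $n<3k$, this is within the claimed budget.

Draw an arc $x\to y$ when the estimate of $g_{xy}$ exceeds $\Delta/6$. If the estimates are accurate, every arc agrees with $\succ$, and $g_{xy}\ge\Delta/3$ guarantees an arc. We output the first $k$ players of a topological order. It remains to show that every $x\in A_k^*$ reaches every $y\notin A_k^*$.

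Let $a,b$ be the $k$th and $(k+1)$st best players, so that $a\to b$. With $g_{zz}=0$, part 2 of Lemma 1 remains true when two consecutive players of the triple coincide. Applied to $(a,b,y)$, $(x,a,b)$ and $(x,a,y)$, it yields

$$\Delta\le g_{ay}+g_{by},\qquad \Delta\le g_{xa}+g_{xb},\qquad \Delta\le g_{xa}+g_{xy}+g_{by}.$$

By the first inequality $a$ reaches $y$, and by the second $x$ reaches $b$. By the third, one of the arcs $x\to a$, $x\to y$, $b\to y$ is present. In each case $x$ reaches $y$. ∎

**Part 1 of Lemma 1 can fail for $n<3k$.** Take $n=7$, $k=3$, deterministic feedback, and additive values $140,100,41,39,0.2,0.1,0$. Let $a,e,b,c$ be the first four players, in this order, and call the others small. Let $\{x,y\}=\{b,c\}$.

- The number $\alpha_{ax}$ is the probability that random disjoint pairs $S,S'$ avoiding $a,x$ satisfy $|v(S)-v(S')|<v(a)-v(x)$. This happens when $e$ sits out (probability $1/5$), and when a small player sits out and $e,y$ are separated ($2/5$). For $x=c$ only, it also happens when $y$ sits out ($1/5$).
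- The number $\beta_{ax}$ is the probability that a random split of the other five players into a pair $S$ and a team $T$ satisfies $v(x)<v(T)-v(S)<v(a)$. This happens when $S$ consists of $y$ and a small player ($3/10$). For $x=b$ only, it also happens when $S$ consists of two small players ($3/10$).

Hence $g_{ac}=11/40<12/40=g_{ab}$, although $a\succ b\succ c$.
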